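# How Many Observations Does It Take to Detect Concept Drift in a Hidden Network?

Claude

*Autonomous unpublished manuscript*

**Acknowledgement of Sources.** The data model comes from [1]. Earlier results and borrowed techniques are credited in Section 1.2.

**Contents.** 1. Introduction · 2. Framing the Problem · 3. Toy Models · 4. Theory · 5. Conclusion · References · 6. Appendix

## 1. Introduction

This report is about the model of drifting data that E. Nwobodo [1] built to demonstrate unfolded adjacency spectral embedding (UASE) [2][3] as a drift detector. Each of $n$ covariates is a sum of Gaussian sources over its neighbours in a hidden stochastic block model graph. A drift is a change in the matrix of connection probabilities. In [1] the embedding is shown picking up one such drift. We ask which drifts are hard to see *for every method*, and how many observations each of them needs.

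We attach to every drift an explicit *order* $k\in\{2,3,\dots,\infty\}$. For finite $k$, we prove that the detection threshold is

$$m\asymp n^{1-2/k}$$

observations, with no logarithmic factors. Every order occurs, so the thresholds form a ladder $1,\ n^{1/3},\ n^{1/2},\ n^{3/5},\dots$. Drifts of infinite order need at least $n^{1-o(1)}$ observations. They include the drift in which two communities stop preferring themselves and start preferring each other.

The upper bounds hold in the model of [1] as it stands. The lower bounds assume that the data carry some measurement noise, at an arbitrarily small fixed level.

We first describe the problem and what is known (Section 1). We then define the order (Section 2), compute it in examples (Section 3) and state the results (Section 4). The longer proofs are in the appendix.

### 1.1 Why can a large drift be hard to see?

Covariates have names, but the sources behind them are never observed. The data can show that two covariates share sources, but not directly which community those sources belong to. A drift can therefore change every connection probability while preserving the average covariance between each pair of communities.

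What remains is the randomness of the graph, which leaves fluctuations of size $n^{-1/2}$ in the covariance matrix. With $m\ll n$ observations none of these can be estimated individually. Their products along cycles and paths can still be estimated in aggregate, and longer cycles cost more observations.

#### 1.1.1 Difficulties

Three things make it hard to show that no method does better.

- Both hypotheses are mixtures over graphs, and neither is close to a single Gaussian reference law.
- The graph has Bernoulli entries and its covariance matrix has eigenvalues of order $n$, so there is no rotational invariance to use.
- The graph is undirected, which ties each source to a named covariate. We must prove that this does not give the sources away.

### 1.2 Existing methods

The stability theory for UASE [3] assumes independent edges. K. Levin [4] analyses spectral embeddings of correlation networks, whose edges are dependent. The closest model to ours is that of M. Schaub et al. [5], who observe white noise filtered through a hidden block model. They give spectral methods for recovering the partition and the parameters of a planted partition, and they point out that identifiability needs extra assumptions. These are guarantees for methods that use the leading eigenvectors. As far as we know, the optimal sample size for a given pair of block matrices has not been determined.

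The exponents $1-2/k$ are known in two other settings. Y. Li et al. [6] and W. Kong and G. Valiant [7] show that $n^{1-2/k}$ is the worst-case sample size for estimating the $k$th spectral moment of a covariance matrix. D. Chételat and M. Wells [9] find phase transitions at these exponents for the standard Wishart matrix, the first being due to [10][11]. Neither gives a lower bound for a prescribed pair of block models, which is the main work here.

Our tests adapt the cycle estimators of [6][7] and the path estimators of [8]. The lower bound uses cumulant expansions [13], iterated in the manner of [14], together with Lindeberg replacement and moment matching for Gaussian mixtures [15]. Section 3.3 uses the parity gadget of J.-Y. Cai et al. [12]. Section 6.3 counts matrices by anti-concentration, in the spirit of [16].

## 2. Framing the Problem

There are $K$ communities with fixed rational proportions $\pi_a>0$. Let $L$ be a common denominator, and let $n\to\infty$ through multiples of $L$. Covariate $i$ has a known label $z_i\in[K]$, and community $a$ has $\pi_an$ members.

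Fix a symmetric $B\in(0,1)^{K\times K}$. The hidden adjacency matrix $C$ is symmetric and hollow, with independent entries $C_{ij}\sim\mathrm{Bernoulli}(B_{z_iz_j})$ for $i<j$. Given $C$, a data frame consists of $m$ independent observations

$$d=n^{-1/2}Cx+\tau x',\qquad x,x'\overset{iid}{\sim}\mathcal N(0,I_n),$$

where $\tau\ge0$ is fixed and known. Their covariance is $\Sigma=CC^\top/n+\tau^2I$. For $\tau=0$ this is Algorithm 1 of [1], with $\sigma^2=1/n$. Write $\mathbb P_B$ for the law of the data frame, averaged over $C$.

We see independent data frames at two time points, and must decide whether they were generated by $(B,B)$ or by $(B,B')$. The smallest possible sum of the two error probabilities is $1-\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})$, where TV is total variation distance.

### 2.1 What the embedding sees

Let $\Pi=\mathrm{diag}(\pi)$. For $i\neq j$,

$$\mathbb E\,\Sigma_{ij}=(B\Pi B)_{z_iz_j}+O(1/n).$$

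So the limiting noise-free UASE of the hollowed covariance matrices depends on $B$ only through $B\Pi B$.

When $m/\log n\to\infty$, Hoeffding's and Bernstein's inequalities put every off-diagonal sample covariance within $o(1)$ of this value. If $B$ has distinct rows, then so does $B\Pi B$, and the communities can be read off the data. In that case it costs nothing to assume that they are known.

### 2.2 The order of a drift

Let $V_{ab}=B_{ab}(1-B_{ab})$ be the edge variances, and set $B_{0b}=1$.

**Definition 1 (Order).** *For $\mathbf a=(a_1,\dots,a_r)\in[K]^r$ with $r\ge0$, and $s,s'\in\{0,\dots,K\}$, define the moment*

$$M_B(\mathbf a;s,s')=\sum_{b=1}^K\pi_b\,B_{sb}B_{s'b}\,V_{a_1b}\cdots V_{a_rb}.$$

*Its weight is $r$ if $s=s'=0$, and $2r+2$ otherwise. The order of the drift from $B$ to $B'$ is the least integer $k\ge2$ such that some moment of weight at most $k$ changes. If no moment changes, the order is $\infty$.*

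The nontrivial moments of weight at most 2 are the entries of $B\pi$, $B\Pi B$, $V\pi$ and $V\Pi V$. In particular, a drift of order at least 3 leaves the limiting noise-free embedding where it was.

## 3. Toy Models

All communities in this section have equal sizes.

### 3.1 Order two

The example in [1] has order 2. Its fourth community keeps the same connection probabilities, but $(B\Pi B)_{42}$ moves from $0.0156$ to $0.0201$. The slight movement of that community noted in [1] therefore has a systematic part.

### 3.2 Order three

Take

$$B=\begin{pmatrix}0.1&0.2&0.5\\0.2&0.5&0.1\\0.5&0.1&0.2\end{pmatrix},\qquad B'=\begin{pmatrix}0.1&0.5&0.2\\0.5&0.2&0.1\\0.2&0.1&0.5\end{pmatrix}.$$

These matrices have equal row sums and equal squares, and the same is true of $V$ and $V'$. But $3M((1,1,2);0,0)$ changes from $0.013321$ to $0.014329$. The order is 3.

### 3.3 Every order

Fix $k\ge2$ and $0<q<p\le1/2$. Take one community for each pair $(j,\epsilon)\in[k]\times\{0,1\}$, and one for each string $x\in\{0,1\}^k$ of even parity. Connect $(j,\epsilon)$ and $x$ with probability $p$ when $x_j=\epsilon$, and use probability $q$ everywhere else. In the drift, communities $(1,0)$ and $(1,1)$ trade their connection probabilities.

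The columns of $B$ indexed by pairs are only permuted. The columns indexed by strings change as if the even strings were replaced by the odd ones. Any function of fewer than $k$ bits has the same sum over both sets of strings. A moment of weight $w$ has at most $w$ nonconstant factors, so all moments of weight below $k$ are preserved.

For $\mathbf a=((1,1),\dots,(k,1))$ and $s=s'=0$, the two moments differ by $K^{-1}\{q(1-q)-p(1-p)\}^k\ne0$. The order is exactly $k$.

### 3.4 Infinite order

A drift that permutes the columns of $B$ preserves every moment. The simplest example is

$$\begin{pmatrix}p&q\\q&p\end{pmatrix}\longrightarrow\begin{pmatrix}q&p\\p&q\end{pmatrix},\qquad p\neq q.\tag{1}$$

If all entries of $B$ and $B'$ are at most $1/2$, column permutations are the only examples. Indeed, the moments with $s=s'=0$ determine the multiset of columns of $V$, and $p\mapsto p(1-p)$ is then injective.

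## 4. Theory

### 4.1 The detection threshold

**Theorem 2.** *Let the drift from $B$ to $B'\neq B$ have order $k$.*

*(i) If $k<\infty$, $\tau\ge0$ and $m/n^{1-2/k}\to\infty$, then $\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})\to1$. A polynomial-time test has vanishing error.*

*(ii) If $3\le k<\infty$, $\tau>0$ and $m/n^{1-2/k}\to0$, then $\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})\to0$.*

*(iii) If $k=\infty$, $\tau>0$ and $m\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})\to0$.*

*(iv) If $V\ne V'$, $\tau\ge0$ and $m/n\to\infty$, then $\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})\to1$.*

So the exponent $1-2/k$ is also correct for $k=\infty$, unless every entry that changes goes from some value $p$ to $1-p$. For example, when $p+q\ne1$ the drift (1) needs $n^{1+o(1)}$ observations.

Total variation cannot increase when data are processed, which gives the following.

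**Corollary 3.** *Under the conditions of (ii) or (iii), any embedding computed from the two data frames has asymptotically the same law with and without the drift. If it keeps a community in place when nothing changes, it also keeps that community in place under the drift.*

### 4.2 Detecting the drift

Let $1_a$ be the indicator vector of community $a$, and let $u_a=1_a/(\pi_an)$. The matrix $Q_a=\mathrm{diag}(1_a)-1_au_a^\top$ projects onto the vectors that are supported on that community and sum to zero. Put $Q=\sum_aQ_a$. From one observation $d$, form

$$G=Qdd^\top Q-\tau^2Q,\qquad h_0=Q(d\circ d),\qquad h_s=(u_s^\top d)\,Qd\quad(s\ge1),$$

where $\circ$ is the entrywise product. For $r\ge1$, define

$$T(\mathbf a;0,0)=\tfrac1n\,\mathrm{tr}\big(Q_{a_1}\hat G_1\cdots Q_{a_r}\hat G_r\big),$$

$$T(\mathbf a;s,s')=\hat h_s^\top Q_{a_1}\hat G_1Q_{a_2}\cdots\hat G_{r-1}Q_{a_r}\hat h_{s'}\qquad\text{for }(s,s')\ne(0,0).$$

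Here the observations are split into equal folds, and each hatted factor is an average over its own fold.

For $r=0$ and $s,s'\ge1$, let $T(\emptyset;s,s')$ be the average of $(u_s^\top d)(u_{s'}^\top d)$. Let $T(\emptyset;s,0)=T(\emptyset;0,s)$ be the average of $u_s^\top(d\circ d)-\tau^2$.

**Proposition 4.** *Let $(\mathbf a;s,s')$ have weight $w\geq1$, and let $\tau\ge0$. If $m\to\infty$ and $m/n^{1-2/w}\to\infty$, then in probability*

$$T(\mathbf a;s,s')\to\pi_{a_1}\cdots\pi_{a_r}M_B(\mathbf a;s,s')+\Lambda,$$

*where $\Lambda$ is a polynomial in the moments of smaller weight, with coefficients that do not depend on $B$.*

These statistics can be computed at both time points and compared, without knowing $B$ or $B'$. Their limits do not change under a drift of infinite order, so for those drifts we use a counting argument.

**Proposition 5.** *If $V\ne V'$, $\tau\ge0$ and $m/n\to\infty$, some test between $\mathbb P_B$ and $\mathbb P_{B'}$ has vanishing error.*

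### 4.3 Hiding the drift

Let $\mathbb Q_B$ be the law of the data frame when the graph is *directed*, meaning that all $n^2$ entries $C_{ij}\sim\mathrm{Bernoulli}(B_{z_iz_j})$ are independent. The first step is that the data cannot tell whether the hidden graph is directed.

**Proposition 6.** *If $\tau>0$ and $m\le n^{1-\varepsilon}$, then $\mathrm{TV}(\mathbb P_B,\mathbb Q_B)=O(\sqrt{m/n})$.*

In the directed model the columns of $C$ are independent, so they can be changed a few at a time.

**Proposition 7.** *Let $k\ge3$ be an integer, and suppose that the drift has order at least $k$. If $\tau>0$ and $m\le n^{1-2/k}$, then*

$$\mathrm{TV}(\mathbb Q_B,\mathbb Q_{B'})=O\Big(\big(m/n^{1-2/k}\big)^{k/4}+\sqrt{m/n}\Big).$$

Propositions 4 to 7 are proved in the appendix.

*Proof of Theorem 2.* For (i), choose a moment of least weight among those that change. Its weight is at most $k$, so by Proposition 4 its statistic has different limits under $B$ and $B'$. Parts (ii) and (iii) follow from Propositions 6 and 7 and the triangle inequality. For (iii), apply Proposition 7 with any integer $k>\max(2,2/\varepsilon)$. Part (iv) is Proposition 5. □

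## 5. Conclusion

The difficulty of detecting a drift in this model is governed by its order. The noise-free covariance embedding can only respond to drifts of order 2. Every higher finite order can be detected, at the optimal sample size and in polynomial time, from the fluctuations around the community averages.

Two cases are not settled.

- The lower bounds use $\tau>0$ to keep $\Sigma$ away from singularity, and we have not proved them for $\tau=0$.
- For drifts of infinite order with $V=V'$, such as (1) with $p+q=1$, we have proved only the lower bound.

For the other drifts of infinite order we have found the exponent of the threshold but not its exact order, and our test uses exhaustive search.

## 6. Appendix

### 6.1 Important inequalities and notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The entrywise Euclidean norm of a matrix or tensor is $\|\cdot\|_F$. Implied constants never depend on $n$, $m$ or the choice of test. Put $\theta=\sqrt{m/n}$.

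Let $P_{ij}=B_{z_iz_j}$, including on the diagonal, and let $W=C-P$. The $j$th columns of $C,P,W,I$ are $c_j,p_j,w_j,e_j$.

An $n\times n$ matrix with independent centred entries in $[-1,1]$ has norm $O(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ ([17], Theorem 4.4.5). Applying this separately to the two triangles of $W$ shows that, in every model below,

$$\|W\|=O(\sqrt n)\quad\text{with probability at least }1-e^{-n}.\tag{2}$$

Define $\Omega=I+PP^\top/n$. We have $\Omega\succeq\pi_{z_j}p_jp_j^\top$ and $PP^\top\preceq2CC^\top+2\|W\|^2I$. Hence, for $\tau>0$ and some constant $c_*>0$,

$$\Omega\succeq I,\qquad\|\Omega^{-1/2}p_j\|=O(1),\qquad\Sigma\succeq c_*\Omega\ \text{ on the event (2)}.\tag{3}$$

**Lemma 8 (Gaussian derivatives).** *Let $f$ be a measurable function of the data frame with values in $[0,1]$. Let $F(\Sigma)$ be its mean under $m$ independent $\mathcal N(0,\Sigma)$ observations. Define $F^{(\ell)}[x_1\otimes y_1\otimes\cdots\otimes x_\ell\otimes y_\ell]$ to be the derivative of $F$ in the directions $x_iy_i^\top+y_ix_i^\top$, and extend it linearly to all tensors $R$. If $\Sigma\succeq\Sigma_0\succ0$, then*

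$$|F^{(\ell)}(\Sigma)[R]|\le\sqrt{(2\ell)!}\;m^{\ell/2}\,\big\|(\Sigma_0^{-1/2})^{\otimes2\ell}R\big\|_F.$$

*Proof.* The right side only increases when $\Sigma_0$ decreases. So we may take $\Sigma_0=\Sigma$, and then change variables to make $\Sigma=I$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{nm}$. By the heat equation,

$$F^{(\ell)}(I)[R]=\int f\,\big\langle\nabla^{2\ell}\varphi,\ R\otimes I_m^{\otimes\ell}\big\rangle.$$

For any tensor $A$ of order $j$, the Hermite polynomial $\langle\nabla^j\varphi,A\rangle/\varphi$ has $L^2(\varphi)$ norm at most $\sqrt{j!}\,\|A\|_F$. Now use Cauchy–Schwarz and $\|I_m\|_F=\sqrt m$. □

**Lemma 9 (Moment matching).** *If $Y,Y'$ are bounded random vectors and $Z$ is an independent standard Gaussian vector, then*

$$4\,\mathrm{TV}(Y+Z,Y'+Z)^2\le\sum_{j\ge1}\frac{\|\mathbb EY^{\otimes j}-\mathbb EY'^{\otimes j}\|_F^2}{j!}.$$

*Proof.* Let $f,f'$ be the two densities. By Cauchy–Schwarz, the left side is at most $\int(f-f')^2/\varphi$. This equals the right side, because $\int\varphi(x-y)\varphi(x-y')/\varphi(x)\,dx=\exp\langle y,y'\rangle$. □

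**Lemma 10 (Cumulant expansion).** *On $[0,1]$ or $[0,1]^2$, let $\nu$ be a probability measure and $\lambda$ a signed measure of total mass at most 2 in absolute value. Let $\gamma_\alpha$ be the Taylor coefficients at zero of the ratio $\hat\lambda/\hat\nu$ of their moment generating functions. Then $\gamma_\alpha=O_\alpha(1)$, and for smooth $g$,*

$$\int g\,d\lambda=\sum_{|\alpha|<J}\gamma_\alpha\int\partial^\alpha g\,d\nu+O_J\Big(\max_{|\alpha|=J}\sup|\partial^\alpha g|\Big).$$

*Proof.* Each $\gamma_\alpha$ is a fixed polynomial in the moments of $\lambda$ and $\nu$. Comparing coefficients in $\hat\lambda=(\hat\lambda/\hat\nu)\hat\nu$ shows that the formula is exact for polynomials of degree below $J$. Subtract from $g$ its Taylor polynomial of degree $J-1$, and apply Taylor's theorem to the difference and its derivatives. □

### 6.2 Proof of Proposition 4

By discarding observations, assume that $m\le n$. Condition on a graph satisfying (2). Put $H=W/\sqrt n$ and $y_s=(B_{sz_j})_{j\le n}$. For $s\geq1$ we have $Cu_s=y_s+Wu_s$, where $\|Wu_s\|=O(1)$.

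For $r=0$, it follows that the statistic has mean $y_s^\top y_{s'}/n+o(1)=M_B(\emptyset;s,s')+o(1)$. Its variance is $O(1/m)$, so from now on let $r\ge1$.

**Conditional means.** We have $QP=0$ and $C_{ij}^2=C_{ij}$. Therefore

$$\mathbb EG=QH^2Q,\qquad\mathbb Eh_0=QHy_0/\sqrt n,\qquad\mathbb Eh_s=QWCu_s/n=QHy_s/\sqrt n+O(n^{-1/2}),$$

where the last error is in Euclidean norm. Let $N=(HQ_{a_1}H)\cdots(HQ_{a_r}H)$. Since the folds are independent, the conditional mean of $T$ is

$$\tfrac1n\mathrm{tr}\,N\quad\text{if }s=s'=0,\qquad\tfrac1ny_s^\top Ny_{s'}+o(1)\quad\text{otherwise}.\tag{4}$$

**Conditional variances.** Both $\|Q\Sigma Q\|$ and $u_s^\top\Sigma u_s$ are $O(1)$. The variance formula for Gaussian quadratic forms gives $\mathrm{Var}\,\mathrm{tr}(A\hat G)=O(\|A\|_F^2/m)$ for any fixed matrix $A$. It also gives $\|\mathrm{Cov}(h_s)\|=O(1)$ for $s\ge1$. The latter bound holds for $s=0$ too, because

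$$h_0=Q(Qd\circ Qd)+2\sum_aQ_ah_a,$$

and $Qd\circ Qd$ has covariance $2(Q\Sigma Q)\circ(Q\Sigma Q)$, of norm at most $2\|Q\Sigma Q\|^2$. Summing variances over entries, we get

$$\mathbb E\|\hat GA\|_F^2=O(n/m)\|A\|_F^2,\qquad\mathbb E\|\hat h_s\|^2=O(n/m).$$

By the Efron–Stein inequality, $\mathrm{Var}\,T$ is at most the sum over folds of the expected variance given the other folds. The bounds above give

$$\mathrm{Var}\,T=O\Big(\frac1{n^2}\cdot\frac nm\cdot\Big(\frac nm\Big)^{r-1}\Big)=O\Big(\frac{n^{r-2}}{m^r}\Big)\quad\text{if }s=s'=0,$$

$$\mathrm{Var}\,T=O\Big(\frac1m\Big(\frac nm\Big)^r\Big)\quad\text{otherwise}.$$

In both cases this tends to zero when $m/n^{1-2/w}\to\infty$.

**Limits.** It remains to evaluate (4) over the random graph, by Wigner's moment method. The diagonal of $H$ has norm $O(n^{-1/2})$ and may be dropped.

Consider an expression of either form in (4) with $t$ factors $H$. Suppose that the matrices between them are diagonal, and that these matrices and the end vectors are bounded and constant on communities. The expression is then $n^{-1-t/2}$ times a sum over walks of length $t$.

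A walk has nonzero mean only if it uses each of its edges at least twice. It then has at most $1+t/2$ vertices, with equality only for a closed walk around a tree. Two walks are correlated only if they share an edge and together use each edge at least twice. They then have at most $t+1$ vertices, so the variance is $O(1/n)$. Thus the expression tends to zero for odd $t$. For even $t$ it tends to a sum over rooted plane trees with $t/2$ edges.

We may replace each $Q_a$ in (4) by $\mathrm{diag}(1_a)$. For the trace, this is a change of bounded rank and bounded norm. For the bilinear form, split each error term at its first rank-one factor $1_au_a^\top$. The left part is a normalised form with an odd number of factors $H$, so it tends to zero. The right part is bounded.

The limit is therefore a sum over trees with $r$ edges and over labellings of their vertices. A vertex labelled $b$ contributes $\pi_b$, an edge labelled $ab$ contributes $V_{ab}$, and the root contributes an extra $B_{sb}B_{s'b}$. The vertex visited at step $2j-1$ must have label $a_j$. So the labels at odd depth are forced, and summing over the label of each vertex at even depth produces one moment.

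The star centred at the root gives $\pi_{a_1}\cdots\pi_{a_r}M_B(\mathbf a;s,s')$. Every other tree has at least two vertices at even depth, whose degrees are positive and sum to $r$. It therefore involves only moments of smaller weight. □

### 6.3 Proof of Proposition 5

Let $\mathsf h$ be the binary entropy function, in nats. For $\mathcal S\subseteq[K]$, put

$$\mathcal H(\mathcal S)=\tfrac12\sum_{(a,b):\ a\in\mathcal S\text{ or }b\in\mathcal S}\pi_a\pi_b\,\mathsf h(B_{ab}).$$

The differences $\mathcal H([K])-\mathcal H([K]\setminus\mathcal U)$ with $|\mathcal U|\le2$ determine every $\mathsf h(B_{ab})$, and hence $V$. After exchanging $B$ and $B'$ if necessary, some $\mathcal S$ therefore has $\Delta=\mathcal H'(\mathcal S)-\mathcal H(\mathcal S)>0$. Let $S$ be the set of covariates with labels in $\mathcal S$. A subscript $S$ selects those rows of a matrix.

By the law of large numbers, there are sets $\mathcal A,\mathcal A'$ of values of $C_S$ with the following properties.

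- Under $B$, the set $\mathcal A$ has probability $1-o(1)$, and $|\mathcal A|\le\exp\{(\mathcal H(\mathcal S)+\Delta/4)n^2\}$.
- Under $B'$, the set $\mathcal A'$ has probability $1-o(1)$, and each of its members has probability at most $\exp\{-(\mathcal H'(\mathcal S)-\Delta/4)n^2\}$.

**Few members of $\mathcal A'$ have nearly the same Gram matrix.** Work under $B'$, and write $W'=C-P'$. Fix a small $\gamma>0$ and a set $A\subseteq S$ of size $\lceil\gamma n\rceil$. We claim that for some $\eta>0$, with probability $1-o(1)$,

$$\|W'_Ax\|>\eta n\quad\text{for all }x\in\{0,\pm1\}^n\text{ with at least }3\gamma n\text{ nonzero entries}.\tag{5}$$

Fix $x$ and condition on the edges inside $A$. The coordinates of $W'_Ax$ are then independent, and each contains at least $\gamma n$ nondegenerate summands. By the Berry–Esseen theorem, for large $n$ each coordinate has absolute value at most $\eta\sqrt{2n/\gamma}$ with probability $O_\gamma(\eta)$.

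If $\|W'_Ax\|\le\eta n$, at least half of the coordinates are this small. That has probability at most $2^{|A|}O_\gamma(\eta)^{|A|/2}$, which is below $4^{-n}$ for small $\eta$. A union bound over $3^n$ vectors proves the claim. Remove from $\mathcal A'$ all members that fail (5).

Let $\zeta=\eta\sqrt\gamma/4$ and fix any matrix $\Gamma$. Suppose that $C_S,\tilde C_S\in\mathcal A'$ have the same rows in $A$, and that both satisfy

$$\|W'_SW_S'^\top-\Gamma\|_F\le2\zeta n^{3/2}.\tag{6}$$

Comparing the $A\times S$ blocks of their Gram matrices gives $\sum_{j\in S}\|W'_A(c_j-\tilde c_j)\|^2\le\gamma\eta^2n^3$. By (5), at most $\gamma n$ rows differ in $3\gamma n$ or more places. So the two matrices differ in at most $4\gamma n^2$ entries. Hence at most

$$2^{|A|n}\exp\{\mathsf h(4\gamma)n^2\}\le\exp(\Delta n^2/4)$$

members of $\mathcal A'$ satisfy (6), provided that $\gamma$ was chosen small enough.

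**The test.** Let $\hat G$ be the average of $G$ over all observations, and let $\hat\Gamma$ be the $S\times S$ block of $n\hat G$. On the event (2), we have $\mathbb E\|\hat G-QH^2Q\|_F^2=O(n^2/m)=o(n)$ and $\|QH^2Q-H^2\|_F=O(1)$. So with probability $1-o(1)$, $\hat\Gamma$ lies within Frobenius distance $\zeta n^{3/2}$ of $W_SW_S^\top$ under $B$, and of $W'_SW_S'^\top$ under $B'$.

Accept $B$ if $\hat\Gamma$ lies within $\zeta n^{3/2}$ of $W_SW_S^\top$ for some member of $\mathcal A$. Under $B$ this happens with probability $1-o(1)$. Under $B'$, outside an event of probability $o(1)$, it requires $C_S\in\mathcal A'$ to satisfy (6) for one of $|\mathcal A|$ fixed matrices. This has probability at most

$$|\mathcal A|\exp(\Delta n^2/4)\exp\{-(\mathcal H'(\mathcal S)-\Delta/4)n^2\}\le\exp(-\Delta n^2/4).\qquad\square$$

### 6.4 Proof of Proposition 6

Fix a test $f$, take $F$ as in Lemma 8, and put $\Phi(C)=F(CC^\top/n+\tau^2I)$. This is a smooth function of the real matrix $C$.

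For $t\in[0,1]$, define $\mathbb E_t$ as follows. Independently for each $i\le j$, the entries $(C_{ij},C_{ji})$ follow their directed law with probability $t$, and their undirected law otherwise. It suffices to show that $\frac d{dt}\mathbb E_t\Phi=O(\theta)$, uniformly in $t$ and $f$.

**Step 1: terms.** A *term* is an expression

$$\mathcal T=n^{-\ell}\sum_{i_1,\dots,i_v\text{ distinct}}\gamma(i_1,\dots,i_v)\ \mathbb E_t\,F^{(\ell)}(\Sigma)[x_1\otimes\cdots\otimes x_{2\ell}].$$

The coefficients $\gamma$ are deterministic and $O(1)$. Each factor $x_h$ is $e_i$, $p_i$ or $w_i$ for one of the $v$ indices $i$, following a fixed pattern. Every index must occur at least once in an $e$-factor.

Let $r$ be the number of $w$-factors, and let $\rho$ be the number of different indices that occur in them. Put $\chi=v+r-\ell$. We claim that

$$\mathcal T=O(\theta^\ell n^{\chi/2}).\tag{7}$$

Move the sum inside $F^{(\ell)}$. On the event (2), apply Lemma 8 with $\Sigma_0=c_*\Omega$. Since $\Omega^{-1/2}$ is a contraction, we may keep it on the $p$-factors only. The summands are then orthogonal, because different index tuples differ in some $e$-factor. Each summand has norm $O(n^{r/2})$ by (3). This gives the bound $O(n^{-\ell}m^{\ell/2}n^{(v+r)/2})$, which is (7). Off the event (2), take $\Sigma_0=\tau^2I$. The contribution is then a polynomial in $n$ times $e^{-n}$.

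**Step 2: derivatives.** Write $\partial_{ij}=\partial/\partial C_{ij}$. We have $\partial_{ij}\Sigma=(e_ic_j^\top+c_je_i^\top)/n$ and $c_j=p_j+w_j$. So $\partial_{ij}$ acts on a summand as a sum of the following moves.

- (A) Append $e_i\otimes w_j$ and increase $\ell$ by one. This leaves $\chi$ unchanged.
- (B) Append $e_i\otimes p_j$ and increase $\ell$ by one. This lowers $\chi$ by one.
- (C) Replace a factor $w_j$ by $e_i$. This lowers $\chi$ by one.

As in Step 1, a single summand, including the prefactor $n^{-\ell}$, is $O(\theta^\ell n^{(r-\ell)/2})$. This stays true if we take a supremum over $(C_{ij},C_{ji})\in[0,1]^2$ inside the expectation, since that changes $\|W\|$ by at most 2. Each move multiplies this bound by at most $\theta\le n^{-\varepsilon/2}$.

Consequently, whenever we apply Lemma 10 below, a large enough constant $J$ makes the sum of all its remainders $O(1/n)$. The choice of $J$ depends only on $\varepsilon$ and on the pattern being expanded.

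**Step 3: the first expansion.** We have

$$\frac d{dt}\mathbb E_t\Phi=\sum_{i\le j}\mathbb E_t\int\Phi\,d\lambda_{ij},$$

where $\lambda_{ij}$ is the directed law of $(C_{ij},C_{ji})$ minus its undirected law. Apply Lemma 10, with $\nu$ the law of these entries under $\mathbb E_t$.

For $i\ne j$, both marginals of $\lambda_{ij}$ vanish. So only derivatives $\partial_{ij}^{\alpha_1}\partial_{ji}^{\alpha_2}$ with $\alpha_1,\alpha_2\ge1$ occur. For $i=j$, only derivatives of positive order occur. We obtain a bounded number of terms, and we claim that each satisfies

$$\ell\ge1,\qquad\chi\le2,\qquad\chi\le\rho.\tag{8}$$

Suppose that the derivatives $\partial_{ij}$ append $\ell'$ pairs and leave $r'$ factors $w_j$. The first of them finds no $w_j$ to replace, so $\ell'\ge1$. Also $r'\le\ell'$. Hence $1+r'-\ell'\le\mathbf 1\{r'>0\}$. Adding the same inequality for $\partial_{ji}$, when $i\ne j$, gives $\chi\le\rho\le2$.

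**Step 4: removing a $w$-factor.** Take a term that satisfies (8) and has a factor $w_j$. Write that factor as $\sum_iW_{ij}e_i$. Split the sum according to whether $i$ is a new index or equals one of the existing indices. Replacing $w_j$ by $e_i$ leaves $\chi$ unchanged in the first case, and lowers it by one in the second.

Now remove the scalar $W_{ij}$ by applying Lemma 10 to $(C_{ij},C_{ji})$, with $\lambda=W_{ij}\,\nu$. If $i\ne j$ then $\gamma_0=\mathbb E_tW_{ij}=0$, so at least one move is made. The results are again terms, in which $\ell$ has not decreased and $\chi$ has not increased.

It remains to check that $\chi\le\rho$. The only $w$-factors created or removed are $w_i$ and $w_j$.

- *The index $i$ is new.* Then $\rho$ falls by at most one. If $\chi$ does not fall, all moves were of type (A). A factor $w_i$ or $w_j$ is then present, so $\rho$ does not fall either.
- *The index $i$ already exists, and $i\ne j$.* Then $\chi$ falls by at least one and $\rho$ by at most two. If $\chi$ falls by exactly one, all moves were of type (A), so $\rho$ falls by at most one.
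- *The index $i$ equals $j$.* Then $\chi$ falls by at least one and $\rho$ by at most one.

So (8) is preserved.

**Step 5: termination.** Fix $\ell_0$ such that $n\theta^{\ell_0}\le\theta$. Repeat Step 4 on every term with $r>0$ and $\ell<\ell_0$. Each round strictly increases the integer $2\ell-r$, which lies in $[0,2\ell]$. So the process stops within $2\ell_0$ rounds, leaving a bounded number of terms.

A final term with $r=0$ has $\chi\le\rho=0$, so it is $O(\theta)$ by (7). A final term with $\ell\ge\ell_0$ is $O(n\theta^{\ell_0})=O(\theta)$. The remainders sum to $O(1/n)=O(\theta)$. □

### 6.5 Proof of Proposition 7

Put $\delta=n\theta^k=(m/n^{1-2/k})^{k/2}\le1$. Divide the columns of $C$ into $n/L$ batches, each containing $L\pi_b$ columns of label $b$ for every $b$. We change the law from $B$ to $B'$ one batch at a time. It suffices to show that each change costs $O((\sqrt\delta+\theta)/n)$ in total variation.

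**Step 1: reduction to a Gaussian mixture.** The order is at least 3, so $B\Pi B=B'\Pi B'$. Every batch therefore has the same $\sum_jp_jp_j^\top$ under either law, and $\Omega$ is the same for $B$ and $B'$.

Condition on the columns outside the current batch. Their means contribute $(1-L/n)PP^\top$. By the argument for (3), with probability at least $1-e^{-n}$ these columns and the noise together contribute a covariance of at least $c_*\Omega$, after reducing $c_*$ if necessary.

Adding independent noise cannot increase total variation. After multiplying the data by $(c_*\Omega)^{-1/2}$, it is therefore enough to bound $\mathrm{TV}(Y+Z,Y'+Z)$. Here $Z$ is a standard Gaussian $n\times m$ matrix,

$$Y=(c_*n)^{-1/2}\sum_{j\in\text{batch}}\Omega^{-1/2}c_jg_j^\top,\qquad g_j\overset{iid}{\sim}\mathcal N(0,I_m),$$

and $Y'$ is defined in the same way under $B'$.

**Step 2: high moments.** Let $\bar Y$ be $Y$ with each $g_j$ replaced by $\bar g_j=g_j\mathbf 1\{\|g_j\|^2\le\eta n\}$, for a small constant $\eta$. Since $m=o(n)$, this changes the law and each fixed moment tensor by an exponentially small amount.

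Let $\xi$ be the inner product of $\bar Y$ with an independent copy, whose variables we mark with a tilde. Then $\xi$ is a sum of $L^2$ products $\alpha\beta/(c_*n)$, where

$$\alpha=c_i^\top\Omega^{-1}\tilde c_j,\qquad\beta=\langle\bar g_i,\tilde{\bar g}_j\rangle$$

are independent. Given $\tilde c_j$, the mean of $\alpha$ is $O(\sqrt n)$ by (3), and $\|\Omega^{-1}\tilde c_j\|\le\sqrt n$. Hoeffding's lemma gives a constant $D$ with $\mathbb E\exp(u|\alpha|)\le D\exp(Du^2n)$ for all $u\geq0$.

Given $\tilde g_j$, the variable $|\beta|$ is at most the absolute value of a centred Gaussian of variance at most $\eta n$. So for any fixed $u$,

$$\mathbb E\exp(u|\alpha\beta|/n)\le D\,\mathbb E\exp(Du^2\beta^2/n)=O(1)$$

once $\eta$ is small enough. Hölder's inequality then gives $\mathbb E\exp(2|\xi|)=O(1)$.

Every fixed $L^q$ norm of $\alpha$ is $O(\sqrt n)$, and of $\beta$ is $O(\sqrt m)$. Those of $\xi$ are therefore $O(\theta)$. Hence

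$$\sum_{j\ge J}\frac{\|\mathbb E\bar Y^{\otimes j}\|_F^2}{j!}=\sum_{j\ge J}\frac{\mathbb E\xi^j}{j!}\le\mathbb E\big[|\xi|^J\exp|\xi|\big]=O(\theta^J).$$

Since $\theta\le n^{-1/k}$, this is $O(n^{-4})$ for $J=4k$. The same holds for $\bar Y'$. By Lemma 9, it remains to prove that for each fixed $j$,

$$\|\mathbb EY^{\otimes j}-\mathbb EY'^{\otimes j}\|_F=O\big((\sqrt\delta+\theta)/n\big).\tag{9}$$

**Step 3: low moments.** The odd moments vanish. For $j=2\ell$, Wick's formula for the $g_i$ bounds the left side of (9) by a constant times $\|\mathbb ER^{\otimes\ell}-\mathbb ER'^{\otimes\ell}\|_F$, where

$$R=\frac{\sqrt m}{c_*n}\sum_{i\in\text{batch}}(\Omega^{-1/2}c_i)^{\otimes2}.$$

Moment tensors are sums of tensor products of cumulant tensors. So it suffices to show that each cumulant $\kappa_\ell(R)$ has norm $O(1)$, and that it differs from $\kappa_\ell(R')$ by $O((\sqrt\delta+\theta)/n)$.

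Cumulants add over the independent columns. For one column $c$, the Leonov–Shiryaev formula [18] writes $\kappa_\ell(c\otimes c)$ as a sum over the partitions of $[2\ell]$ that connect the pairs $\{1,2\},\dots,\{2\ell-1,2\ell\}$. Each partition contributes the tensor product of the cumulants of $c$ over its blocks. For a column $c_j$ of label $b$, these are

$$\kappa_1(c_j)=p_j,\qquad\kappa_t(c_j)=\sum_iV_{z_ib}\,q_t(B_{z_ib})\,e_i^{\otimes t}\quad(t\ge2).$$

Here $q_t$ is a polynomial of degree $t-2$, by the recursion $\kappa_{t+1}=p(1-p)\,d\kappa_t/dp$ for Bernoulli cumulants.

Consider a partition with $v$ blocks of size at least two, so that $v\le\ell$. After applying $\Omega^{-1/2}$, a singleton has norm $O(1)$ and a larger block has norm $O(\sqrt n)$, by (3). The contribution of the partition to $\kappa_\ell(R)$ therefore has norm

$$O\big(\theta^\ell n^{(v-\ell)/2}\big)=O(1).$$

Before $\Omega^{-1/2}$ is applied, each entry of this contribution, summed over the batch, is a fixed multiple of

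$$\sum_b\pi_b\,V_{a_1b}\cdots V_{a_vb}\;q(B_{1b},\dots,B_{Kb}).$$

The labels $a_i$ and the polynomial $q$ do not depend on $B$, and $q$ has degree at most $2(\ell-v)$. All moments of weight below $k$ agree under $B$ and $B'$, so there are three cases.

- **$v=\ell$.** The entries are multiples of moments of weight $\ell$, so the two contributions cancel if $\ell<k$. Otherwise their norms are $O(\theta^k)=O(\delta/n)$.
- **$v=\ell-1$.** The entries are linear combinations of moments of weight at most $2\ell$, so the two contributions cancel if $2\ell<k$. Otherwise their norms are $O(\theta^{k/2}n^{-1/2})=O(\sqrt\delta/n)$.
- **$v\le\ell-2$.** Both norms are $O(\theta/n)$.

This proves (9). Summing over the $n/L$ batches gives $\mathrm{TV}(\mathbb Q_B,\mathbb Q_{B'})=O(\sqrt\delta+\theta)$. □
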